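# A Key Agreement Dichotomy for Finite Zero-sum Stochastic Games between Computationally Bounded Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teammates who signal in public also inform their opponent, and a zero-sum game between such teams need not have a value. We ask what changes when the players are polynomial-size circuits. We consider any fixed finite stochastic game with perfect recall in which the teams may exchange long public messages before the game and before each stage. If two or more members of a team have private information, we assume that its discussions during the game have a bounded number of rounds. We prove a dichotomy. If cryptographic key agreement exists, then every such game has a value, equal to that of the game in which each team is a single player. If key agreement does not exist on any infinite set of security parameters, then the upper and lower values of every such game are exactly those for unrestricted players. Thus a constant improvement over the unrestricted min-max value, in any one game, yields a non-uniform, infinitely-often key agreement protocol. Against an adversary with only common information, this determines when efficient teams can outperform the common information belief based dynamic program.

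## I. Introduction

The members of a decentralized team often coordinate by signaling. In a cooperative problem, the best signaling strategy can be found by a dynamic program over the common information belief (CIB) [2]. Kartik, Nayyar and Mitra [1] carried this approach over to zero-sum games between teams. Their work brings out two difficulties. First, the adversary can read every signal, so a team must trade *signaling* against *secrecy*. Second, the game may have no value, and their general dynamic programs then give only bounds.

Both difficulties concern an adversary who can carry out any Bayesian inference. In practice, teammates encrypt their messages and rely on the adversary's limited computing power. It is therefore natural to ask when the trade-off binds efficient players.

One direction is familiar. If two parties can agree on a secret key over a public channel, then a team can act as a single player. The converse is less clear. A team that improves slightly on its min-max value need not share any secret bit. Its advantage could be spread over several stages and players, and could depend on correlated observations and on the adversary's own moves. One might expect weaker tools, such as one-way functions or commitments, to give intermediate gains in some games. We show that, in our model, every constant gain already implies key agreement.

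*a) Related Work:* Teams that randomize independently can fail to attain a saddle point [3], [4]. Recent work studies the computation of team strategies [5] and the effect of partly shared randomness [6], with players of unlimited computing power.

Cryptography has been used to correlate punishments in repeated games [7], [8] and to replace a mediator [9]. Our positive result is a standard argument of this kind. Converse results are known for other tasks. Implementing correlated equilibria by cheap talk is related to oblivious transfer [10], and saving randomness in repeated games is related to one-way functions [11].

The closest work is by Haitner, Nissim, Omri, Shaltiel and Silbak [12]. They consider two-party protocols with no inputs and one output bit per party. They show that such a protocol either yields infinitely-often key agreement or has outputs that look independent given the transcript. Their result is applied round by round to coin flipping in [13]. We take from [12] the idea of a forecaster that no efficient observer can improve much. Our key agreement lemma is a computational form of the one-way key rate bound [14]. It is close to results in [15], [16], and we include a direct proof. We also use Witsenhausen's static reduction [17].

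*b) Contributions:* Throughout, the game is fixed and finite, players have perfect recall, and efficiency is non-uniform.

(i) Our main result concerns the case where key agreement exists on no infinite set of security parameters. Under the round restriction in Assumption 1, the efficient upper and lower values of *every* game then equal the unrestricted ones (Theorem 4). The dynamics, team sizes and correlations among observations are arbitrary.

(ii) This follows from a structural result. Under the same hypotheses, and for infinitely many security parameters, any efficient team strategy can be replaced at arbitrarily small loss by one that sends a bounded number of bits and relies on no computational hardness (Theorem 3).

(iii) Every game has a value among efficient players if and only if key agreement exists (Theorem 5). This equivalence needs neither Assumption 1 nor a passage to a subset of security parameters.

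(iv) When the adversary has only common information, we determine, under Assumption 1, when the dynamic program of [1] remains exact for efficient players (Corollary 1).

*c) Notation:* We write $X_{1:t}$ for $(X_1,\dots,X_t)$. The superscript $-j$ refers to the members of a team other than Player $j$, and $<j$ to those with smaller index. Logarithms, entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in base 2. Total variation distance is denoted by $\mathrm{TV}$. The security parameter $\kappa$ ranges over an infinite set $\mathcal K\subseteq\{2,3,\dots\}$ and is often suppressed. A sequence is *negligible* on $\mathcal K$ if, for each $d$, it is below $\kappa^{-d}$ for all large $\kappa\in\mathcal K$.

## II. Problem Formulation

Team $i\in\{1,2\}$ has $N_i$ players, and the horizon is $T$. At time $t$ there is a state $X_t$ and a common observation $Z_t$. Player $j$ of Team $i$ receives an observation $Y_t^{i,j}$ and takes an action $U_t^{i,j}$. All these variables lie in finite sets, and the actions at time $t$ are simultaneous. Given the past,
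$$(X_t,Z_t,Y_t)\sim\rho_t(\,\cdot\mid X_{t-1},U_{t-1}),$$
where $Y_t$ and $U_t$ collect the variables of all players and $\rho_1$ is an initial distribution. Team 1 minimizes, and Team 2 maximizes,
$$J=\mathbb E\Big[\sum_{t=1}^T c_t(X_t,U_t)\Big].$$

*a) Information Structure:* Each player is either *public* or *private*. A public player has no observation of its own, and its action is displayed to everyone at the end of the stage. Let $D_t$ consist of $Z_{1:t}$ and the actions displayed before time $t$. The private information of a private player is
$$P_t^{i,j}=(Y_{1:t}^{i,j},U_{1:t-1}^{i,j}).$$
For a public player, $P_t^{i,j}$ is empty. Each player knows $D_t$, its private information and all messages sent so far. Every game of [1] with perfect recall can be put in this form by enlarging the state and the observations.

*b) Discussions:* There is a preliminary discussion at time $0$, before any observation. There is also a discussion at each time $t\ge1$, after the observations and before the actions. In each discussion Team 1 speaks first and Team 2 second. A team speaks in rounds, and in a round its players broadcast one binary string each, in turn.

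Messages cost nothing, do not affect the state and are heard by everyone. The number of rounds and the message lengths are finite and are fixed by the team's strategy. We call this Game $\mathscr G$.

*c) Strategies and Values:* Each player has its own random tape, independent of the other tapes and of nature. A team strategy specifies every message and action of each member as a function of that member's tape and information. The unrestricted upper and lower values are
$$S^u=\inf_{g^1}\sup_{g^2}J(g^1,g^2),\qquad S^l=\sup_{g^2}\inf_{g^1}J(g^1,g^2).$$

An *efficient strategy* on $\mathcal K$ is a sequence $(g_\kappa)_{\kappa\in\mathcal K}$ of strategies. Its tapes are uniform bit strings, and its functions are Boolean circuits of total size polynomial in $\kappa$. The circuits may depend arbitrarily on $\kappa$. They read a fixed-length, zero-padded prefix of what the other team says in each discussion. Efficient protocols and eavesdroppers are defined in the same non-uniform sense. The game does not change with $\kappa$.

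**Assumption 1.** If a team has two or more private players, then each of its efficient strategies uses, at times $t\ge1$, a number of rounds that is bounded independently of $\kappa$.

The team chooses the bound. The assumption does not restrict message lengths or the preliminary discussion. It is vacuous for a team with at most one private player, such as the teams in [1, Section V].

**Definition 1.** The efficient upper and lower values on $\mathcal K$ are
$$S^u_{\mathcal K}=\inf_{g^1}\sup_{g^2}\limsup_{\kappa\in\mathcal K}J(g^1_\kappa,g^2_\kappa),\qquad S^l_{\mathcal K}=\sup_{g^2}\inf_{g^1}\liminf_{\kappa\in\mathcal K}J(g^1_\kappa,g^2_\kappa),$$
where $g^1,g^2$ range over efficient strategies. If they are equal, the game has an *efficient value* on $\mathcal K$.

**Definition 2.** A *key agreement protocol on $\mathcal K$* is an efficient protocol between two parties, Alice and Bob, who have independent tapes, talk in public and output one bit each. The bits must differ with negligible probability. No efficient eavesdropper may predict Bob's bit from the transcript with probability exceeding $1/2$ by a non-negligible amount.

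Key agreement on some infinite set is called *infinitely-often* key agreement. Public-key encryption gives key agreement. One-way functions are not known to do so, and there is a black-box barrier [18].

## III. Virtual Games $\mathscr G_m$ and $\mathscr G_c$

In Game $\mathscr G_m$, Team 2 is merged into one virtual player. This player sees all the information of Team 2, chooses all its actions and sends no messages. The actions that belonged to public players are still displayed.

**Lemma 1** (Proof in App. A). *Games $\mathscr G$ and $\mathscr G_m$ have the same $S^u$ and the same $S^u_{\mathcal K}$. The analogous statement holds for lower values when Team 1 is merged.*

In Game $\mathscr G_c$, both teams are merged. This is a finite two-player zero-sum game with perfect recall. It therefore has a value $S^c$ and optimal behavioral strategies [19].

**Theorem 1** (Proof in App. A). *For every game and every $\mathcal K$,*
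$$S^l\le S^l_{\mathcal K}\le S^c\le S^u_{\mathcal K}\le S^u.$$

**Theorem 2** (Proof in App. B). *If key agreement exists on $\mathcal K$, then $S^l_{\mathcal K}=S^u_{\mathcal K}=S^c$ in every game. Each team has an efficient strategy that guarantees $S^c$, up to a negligible error, against every efficient opponent.*

These two strategies form a Team Nash equilibrium among efficient strategies, up to a negligible error. The results of this section hold whether or not Assumption 1 is imposed.

## IV. Games without Key Agreement

We now show that, under Assumption 1 and without key agreement, the two outer inequalities of Theorem 1 are equalities.

### A. A Belief for Efficient Observers

The true CIB is of no use to an efficient adversary if computing it requires breaking a cipher. We replace it with a belief based on a short summary of the messages.

**Definition 3.** A *statistic* of a random string $M$ is a variable $f_\kappa(M)$, where the $f_\kappa$ are deterministic polynomial-size circuits whose number of output bits is bounded independently of $\kappa$.

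**Lemma 2** (Proof in App. C). *Fix an integer $K$. For each $\kappa\in\mathcal K$, let $W$ be a random variable in a fixed finite set. Let $M_1,\dots,M_K$ be random strings of prescribed polynomial lengths, each a prefix of the next.*

*For every $\delta>0$ there are an infinite set $\mathcal K'\subseteq\mathcal K$ and statistics $\Phi_k$ of $M_k$ with the following property. For every $k$, all fixed functions $B,D$ of $W$, and every statistic $\Psi$ of $(M_k,D)$,*
$$H(B\mid\Psi)\ge H(B\mid\Phi_{1:k},D)-\delta\quad\text{for all large }\kappa\in\mathcal K'.\tag{1}$$

No efficient observer can improve much on the belief given $\Phi_{1:k}$. The next lemma says that a participant who predicts another's variable better than every efficient observer can turn this advantage into a key.

**Lemma 3** (Proof in App. D). *Consider an efficient two-party protocol on $\mathcal K$ with transcript $M$. Alice outputs $A$ and Bob outputs $B$, both in fixed finite sets. Suppose there is $\gamma>0$ such that every statistic $\Psi$ of $M$ satisfies*
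$$H(B\mid\Psi)\ge H(B\mid A)+\gamma\quad\text{for all large }\kappa\in\mathcal K.\tag{2}$$
*Then key agreement exists on $\mathcal K$.*

### B. Min-max Value and Strategy

The two lemmas allow us to remove the cryptography from a strategy. Each speaker announces the summary $\Phi_k$ instead of its long message. The speaker can sample this summary from its own information with almost the right distribution. Otherwise its message would depend on a teammate's private information beyond what the adversary knows, and Lemma 3 would apply.

**Theorem 3** (Proof in App. E). *Suppose Assumption 1 holds and key agreement exists on no infinite subset of $\mathcal K$. Let $g$ be an efficient strategy for Team 1 in $\mathscr G_m$, and let $\epsilon>0$. Then there are an infinite set $\mathcal K'\subseteq\mathcal K$ and strategies $\bar g_\kappa$, $\kappa\in\mathcal K'$, such that:*

1. *The total length of the messages of $\bar g_\kappa$ is bounded independently of $\kappa$.*
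2. *For any deterministic responses $\bar\sigma_\kappa$ to $\bar g_\kappa$, there is an efficient response $\sigma$ to $g$ with the following property. For every $\kappa\in\mathcal K'$, the laws of $(X_t,Z_t,Y_t,U_t)_{t\le T}$ under $(g_\kappa,\sigma_\kappa)$ and $(\bar g_\kappa,\bar\sigma_\kappa)$ are within $\epsilon$ in total variation.*

**Theorem 4** (Proof in App. E). *Suppose Assumption 1 holds and key agreement exists on no infinite subset of $\mathcal K$. Then, in every game,*
$$S^u_{\mathcal K}=S^u\quad\text{and}\quad S^l_{\mathcal K}=S^l.$$

Theorems 2 and 4 give the dichotomy. Under Assumption 1, suppose a team improves on its unrestricted guarantee by a positive constant in one game. Then, on an infinite set of security parameters, both teams attain $S^c$ in all games. Theorem 4 assumes nothing about weaker primitives, so it applies even if one-way functions exist.

We can now return to the dynamic program of [1]. Suppose all players of Team 2 are public. Restrict Team 1 to $r$ rounds per discussion and $\ell$ bits per message, and treat each message as an action at a cost-free stage. Then $\mathscr G_m$ belongs to the first class of games in [1, Section IV-A]. By [1, Theorems 4 and 5], the min-max CIB based dynamic program gives its upper value $V_{r,\ell}$ and a strategy that attains it.

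**Corollary 1** (Proof in App. E). *Suppose Assumption 1 holds, all players of Team 2 are public, and $S^c<S^u$. Then $S^u_{\mathcal K}=\inf_{r,\ell}V_{r,\ell}$ for every $\mathcal K$ if and only if infinitely-often key agreement does not exist.*

## V. A Special Case and the Minimax Theorem

Let $\mathscr H$ be the following one-stage variant of the example in [1, Section V]. One of two entities is vulnerable, each with probability $1/2$. Player 1 of Team 1 knows which one. After the discussion, Player 2 of Team 1 defends one entity while the attacker chooses an attack. Neither of them observes the state. The costs are those of [1].

| Attack | Cost to Team 1 |
|---|---|
| Targeted at the vulnerable entity | 15 |
| Targeted at the other entity | 0 |
| Blanket, vulnerable entity defended | 10 |
| Blanket, vulnerable entity undefended | 20 |

**Lemma 4** (Proof in App. F). *In Game $\mathscr H$, $S^l=S^c=10$ and $S^u=12$.*

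An optimal unrestricted strategy announces the state correctly with probability $0.8$. Assumption 1 is vacuous here. By Theorem 4, any efficient strategy that guarantees $11.99$, with any number of rounds, yields infinitely-often key agreement. If the team can approach $10$, no passage to a subset is needed.

**Theorem 5** (Proof in App. F). *For every $\mathcal K$, including $\mathcal K=\{2,3,\dots\}$, and with or without Assumption 1, the following are equivalent:*

1. *Key agreement exists on $\mathcal K$.*
2. *Every game of Section II has an efficient value on $\mathcal K$.*
3. *Game $\mathscr H$ has an efficient value on $\mathcal K$.*

## VI. Conclusions

For fixed finite games under Assumption 1, key agreement decides what computational limits do to the trade-off between signaling and secrecy. With it, the trade-off disappears and the game has a value. If it fails on every infinite set of security parameters, both values stay exactly where they were.

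Three questions remain open. We do not know whether Theorem 4 holds for several private players and an unbounded number of rounds, since Lemma 2 covers only a fixed number of prefixes. We do not know whether a small gain for all large $\kappa$ gives key agreement for all large $\kappa$. Finally, our proof does not cover games that grow with $\kappa$ or gains that vanish with $\kappa$.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* In the efficient case, apply the constructions below for each $\kappa$. They preserve polynomial size and Assumption 1.

A strategy of Team 1 in $\mathscr G_m$ can be used in $\mathscr G$ by ignoring the messages of Team 2. The virtual player can run any strategy of Team 2 internally. Hence the upper value of $\mathscr G$ is at most that of $\mathscr G_m$.

Conversely, let $g$ be a strategy of Team 1 in $\mathscr G$. Encode the observations $Y_t^2$ of Team 2 as a string of fixed length. Define a strategy $\hat g$ in $\mathscr G_m$ as follows. At the point where Team 2 would speak at time $t\ge1$, Player 1 broadcasts a fresh uniform string $\Xi_t$ of that length. Team 1 follows $g$ as though Team 2 had said $\Xi_t$, and had said nothing at time $0$.

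Let $\sigma$ be a response to $\hat g$. By fixing its tape, we may assume that it is deterministic without lowering the cost.

Suppose for the moment that the players of Team 2 share independent uniform strings $R_t$ that are hidden from Team 1. They broadcast $Y_t^2\oplus R_t$, each sending its own part. Every member decrypts, runs $\sigma$ with the ciphertext in place of $\Xi_t$, and takes its component of the resulting action. Each ciphertext is uniform and independent of Team 1's tapes and of the play so far. The expected cost is therefore $J(\hat g,\sigma)$.

Some fixed value of $R_{1:T}$ gives at least this cost. With that value built in, Team 2 needs no shared randomness. This proves the reverse inequality. The argument works for either speaking order, so it also applies to lower values. ∎

*Proof of Theorem 1.* By Lemma 1 we may work in $\mathscr G_m$. There, a fixed strategy of Team 1 gives each player a distribution over finitely many deterministic rules. Rounding the probabilities to $\kappa$ bits gives an efficient strategy. It changes the cost by $O(2^{-\kappa})$, uniformly over responses. Hence $S^u_{\mathcal K}\le S^u$.

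The virtual player can ignore all messages and use a rounded optimal strategy of $\mathscr G_c$. Against this response, any strategy of Team 1 acts as a randomized strategy in $\mathscr G_c$. Hence $S^u_{\mathcal K}\ge S^c$. The other two inequalities are symmetric. ∎

## Appendix B: Proof of Theorem 2

We describe the strategy of Team 1. At time $0$, Player 1 runs key agreement with each teammate a fixed number of times. The resulting bits serve as one-time pads.

At each time $t\ge1$, the teammates send their encrypted observations. Player 1 decrypts them and samples the team's action from an optimal strategy of $\mathscr G_c$, rounded to $\kappa$ bits. It then sends each teammate its encrypted component. This takes two rounds, so Assumption 1 holds. The messages of Team 2 are ignored.

Fix an efficient opponent. The two copies of each pad agree except with negligible probability. An unpredictable bit is indistinguishable from an independent uniform bit, given the transcript. The whole game can be simulated efficiently with negligible error, and its states and actions lie in a fixed finite set. We may therefore replace the pad bits, one at a time, by independent uniform bits. The expected cost changes by a negligible amount.

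After this replacement, the messages of Team 1 consist of an independent preliminary transcript and fresh uniform strings. The opponent could have generated these itself. It thus acts as a randomized strategy in $\mathscr G_c$, and the cost is at most $S^c$ plus a negligible amount. The same construction works for Team 2, and Theorem 1 gives the equalities. ∎

## Appendix C: Proof of Lemma 2

For a positive integer $d$, let $h_k(d,\kappa)$ be the minimum of $H(W\mid f(M_k))$ over deterministic circuits $f$ with size at most $\kappa^d$ and at most $d$ output bits. These numbers lie in a fixed bounded interval. By a diagonal argument, there is an infinite set $\mathcal K'\subseteq\mathcal K$ along which
$$h_k(d,\kappa)\to h_k(d)\quad\text{for all }k\text{ and }d.$$
Each $h_k(d)$ is non-increasing in $d$. Choose $d$ so that
$$h_k(d)\le\inf_{d'}h_k(d')+\delta/2\quad\text{for all }k\le K,$$
and let $\Phi_k$ attain $h_k(d,\kappa)$.

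Let $\Psi=f_\kappa(M_k,D)$ be a statistic of $(M_k,D)$. Let $\Psi'$ be the table of the values $f_\kappa(M_k,a)$, as $a$ ranges over the finitely many values of $D$. Then $(\Phi_{1:k},\Psi')$ is a statistic of $M_k$. For some $d'$ and all large $\kappa\in\mathcal K'$, we get
$$I(W;\Psi'\mid\Phi_{1:k})\le h_k(d,\kappa)-h_k(d',\kappa)\le\delta.$$
The variable $\Psi$ is a function of $(\Psi',D)$, and $(B,D)$ is a function of $W$. Therefore
$$\begin{aligned}
H(B\mid\Psi)&\ge H(B\mid\Phi_{1:k},D,\Psi')\\
&=H(B\mid\Phi_{1:k},D)-I(B;\Psi'\mid\Phi_{1:k},D)\\
&\ge H(B\mid\Phi_{1:k},D)-I(W;\Psi'\mid\Phi_{1:k}).
\end{aligned}$$
This gives (1). ∎

## Appendix D: Proof of Lemma 3

We use Yao's XOR lemma for circuits [20]. Its reduction works at each $\kappa$ separately, so it applies on any set $\mathcal K$.

**XOR lemma.** *Consider an efficiently samplable pair consisting of a string and a bit. Suppose there is $c>0$ such that every efficient predictor of the bit from the string errs with probability at least $c$ for all large $\kappa\in\mathcal K$. Take $\lceil\log^2\kappa\rceil$ independent pairs. Then every efficient predictor of the XOR of the bits from the strings has negligible advantage on $\mathcal K$.*

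Let $\mathcal B$ be the range of $B$ and let $b=|\mathcal B|$. By (2), $b\ge2$. Put $h=H(B\mid A)$, which may depend on $\kappa$, and $\eta=\gamma/6$.

Choose an integer $n$ with $n/(n+b)\ge2^{-\eta}$. For a distribution $p$ on $\mathcal B$, let $[p]$ be the distribution proportional to $\lfloor np(x)\rfloor+1$. The map $p\mapsto[p]$ has finite range, and
$$[p](x)\ge2^{-\eta}p(x),\qquad[p](x)\ge\frac1{n+b}.\tag{3}$$

*Step 1: Agreeing on a string.* The parties run $m=\lceil\log\kappa\rceil$ independent copies of the protocol, with results $(M_i,A_i,B_i)$. Write $\mathbf B=B_{1:m}$. Tables indexed by $\mathbf B$ or by $A_{1:m}$ have polynomial size.

Let $q(\cdot\mid a)$ be the rounding $[\cdot]$ of the law of $B$ given $A=a$. Alice forms the list
$$\mathcal L_A=\Big\{x\in\mathcal B^m:\ \prod_{i}q(x_i\mid A_i)\ge2^{-m(h+2\eta)}\Big\}.$$
It has at most $2^{m(h+2\eta)}$ elements. By (3), the variables $-\log q(B_i\mid A_i)$ lie in $[0,\log(n+b)]$ and have mean at most $h+\eta$. Hoeffding's inequality gives $\mathbb P(\mathbf B\notin\mathcal L_A)\le e^{-\Omega(m)}$.

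Bob sends a uniformly random function $f:\mathcal B^m\to\{0,1\}^{\ell}$, where $\ell=\lceil m(h+3\eta)\rceil$, together with $f(\mathbf B)$. Another element of $\mathcal L_A$ has the same image with probability at most $2^{-m\eta}$. Alice thus recovers $\mathbf B$ except with probability $\kappa^{-\Omega(1)}$.

Identify the elements of $\mathcal B^m$ with distinct binary strings of length $m\lceil\log b\rceil$. Bob sends a uniform string $R$ of this length. His bit is $\langle R,\mathbf B\rangle\bmod2$, and Alice computes hers from the string she recovered.

*Step 2: The bit is weakly secret.* Put $c=\eta/(4\log b)$. Suppose an efficient eavesdropper predicts Bob's bit with error below $c$ for infinitely many $\kappa\in\mathcal K$. We may take the eavesdropper to be deterministic, and we consider only those $\kappa$.

Given $(M_{1:m},f)$ and a candidate value $s$ for $f(\mathbf B)$, evaluate the eavesdropper on every $R$. Choose $x\in\mathcal B^m$ for which $\langle R,x\rangle$ agrees most often with these predictions. Distinct linear functions differ on half of their inputs. So, when $s=f(\mathbf B)$, we obtain $x=\mathbf B$ unless at least a quarter of the predictions are wrong. By Markov's inequality, that has probability at most $4c$.

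Doing this for every $s$ gives a list $\mathcal L_E$ of at most $2^\ell$ elements. It is efficiently computable from $(M_{1:m},f)$ and contains $\mathbf B$ with probability at least $1-4c$. Let $\nu$ be the equal mixture of the uniform distributions on $\mathcal L_E$ and on $\mathcal B^m$. Then
$$\mathbb E[-\log\nu(\mathbf B)]\le1+\ell+4cm\log b\le2+m(h+4\eta).$$
Write $\nu(\mathbf B)=\prod_i\nu(B_i\mid B_{1:i-1})$. For some $i$,
$$\mathbb E[-\log\nu(B_i\mid B_{1:i-1})]\le h+4\eta+2/m.$$

The function $f$ and the other copies are independent of copy $i$. We can fix them at values for which this inequality still holds. The rounded distribution $\Psi=[\nu(\cdot\mid B_{1:i-1})]$ is then a statistic of $M_i$. Entropy is at most cross-entropy, so (3) gives
$$H(B_i\mid\Psi)\le\mathbb E[-\log\Psi(B_i)]\le h+5\eta+2/m.$$
This is below $h+\gamma$ for large $\kappa$, contradicting (2).

*Step 3: Amplification.* The parties repeat Step 1 independently $\lceil\log^2\kappa\rceil$ times, and each takes the XOR of its bits. The results differ with probability $o(1)$. By Step 2 and the XOR lemma, Bob's result can be predicted only with negligible advantage.

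They generate $\kappa$ independent pairs of bits in this way. Bob chooses a fresh uniform key bit and sends its XOR with each of his $\kappa$ bits. Alice removes her own bits and takes the majority. She errs with exponentially small probability.

Replacing Bob's $\kappa$ bits one at a time by independent uniform bits changes the success probability of an efficient eavesdropper by a negligible amount. After the replacement, the transcript is independent of the key. ∎

## Appendix E: Proofs of Theorems 3 and 4 and Corollary 1

*Proof of Theorem 3.* We drop the team index for Team 1 until Step 5. We include the displayed actions of Team 2 in the next common observation. This is possible because $\rho_t$ may depend on $U_{t-1}$.

*Step 1: A test run.* Let $O_t$ consist of $Z_t$ and the time-$t$ observations of the players of Team 1. Let $\mathcal O$ be the product of the ranges of all components of $O_{1:T}$.

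In the *test run*, Team 1 executes $g_\kappa$ with no state and no opponent. Its inputs $O_{1:T}$ are uniform on $\mathcal O$ and independent of its tapes. Its public players still display their actions. Let $W$ consist of $O_{1:T}$ and all the actions of Team 1.

Divide the messages into *segments*, each with a *speaker*:

- The preliminary discussion is one segment, and its speaker is Player 1.
- If Team 1 has at most one private player, each later discussion is one segment. Its speaker is the private player, or Player 1 if there is none.
- Otherwise, each later message is one segment, and its speaker is the sender.

By Assumption 1, after adding empty messages we may assume that the number $K$ of segments, their times and their speakers do not depend on $\kappa$. Let $M_k$ consist of all messages up to the end of segment $k$. Put
$$L=K+TN_1,\qquad\delta=\frac{\epsilon^2}{L|\mathcal O|^2}.$$
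Lemma 2 gives a set $\mathcal K'$ and statistics $\Phi_{1:K}$. Let $Q$ be the law of $(W,\Phi_{1:K})$ in the test run. All entropies below refer to the test run.

*Step 2: The strategy $\bar g_\kappa$.* In place of segment $k$, held at time $t$, its speaker $j$ broadcasts a sample from
$$Q(\Phi_k\in\cdot\mid\Phi_{1:k-1},D_t,P_t^j).$$
Here $\Phi_{1:k-1}$ stands for the earlier broadcasts, and $D_0,P_0^j$ are empty. Let $k(t)$ be the last segment before the actions at time $t$. Player $j$ samples its action from
$$Q(U_t^j\in\cdot\mid\Phi_{1:k(t)},D_t,P_t^j).$$
Conditional laws on null events are chosen arbitrarily.

Each player uses only its own information and fresh private randomness. So $\bar g_\kappa$ is a valid strategy, and it satisfies part 1. Let $\bar Q$ be the law of the inputs, actions and broadcasts in its test run.

Factor $Q$ and $\bar Q$ in order of time, listing simultaneous actions by player. The factors for the inputs coincide. The chain rule gives
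$$\begin{aligned}
\mathrm{KL}(Q\,\|\,\bar Q)={}&\sum_{k}I\big(\Phi_k;P_t^{-j}\mid\Phi_{1:k-1},D_t,P_t^j\big)\\
&+\sum_{t,j}I\big(U_t^j;P_t^{-j},U_t^{<j}\mid\Phi_{1:k(t)},D_t,P_t^j\big).
\end{aligned}\tag{4}$$
In the first sum, $t$ and $j$ are the time and speaker of segment $k$. There are $L$ terms in all.

*Step 3: Each term is at most $2\delta$ for all large $\kappa\in\mathcal K'$.* For a segment of the first two kinds, $P_t^{-j}$ is empty and the term is zero. For a segment $k$ of the third kind, set
$$e=k-1,\quad F=(\Phi_{1:e},D_t),\quad A=(F,P_t^j,\Phi_k),\quad B=P_t^{-j}.$$
For a term of the second sum, set
$$e=k(t),\quad F=(\Phi_{1:e},D_t),\quad A=(F,P_t^j,U_t^j),\quad B=(P_t^{-j},U_t^{<j}).$$
In both cases $e\ge1$, and the term is at most
$$I(A;B\mid F)=H(B\mid F)-H(B\mid A).\tag{5}$$

The pair $(A,B)$ is the output of an efficient two-party protocol. Alice simulates Player $j$ and Bob simulates the other players. Each draws the tapes and private observations of the players it simulates. Bob also draws and announces the common observations. This reproduces the test run because its input components are independent. All messages and displayed actions are sent publicly.

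The parties stop just before the message or the actions in question, so the transcript is $(M_e,D_t)$. They then compute $A$ and $B$ privately. In particular, Alice obtains $\Phi_k$ by computing her next message without sending it.

Suppose the term exceeds $2\delta$ on an infinite set $\mathcal K''\subseteq\mathcal K'$. Both $B$ and $D_t$ are functions of $W$. By (1) and (5), every statistic $\Psi$ of the transcript satisfies
$$H(B\mid\Psi)\ge H(B\mid F)-\delta\ge H(B\mid A)+\delta$$
for all large $\kappa\in\mathcal K''$. Lemma 3 then gives key agreement on $\mathcal K''$, contrary to the hypothesis.

*Step 4: The test runs are close.* Remove finitely many elements from $\mathcal K'$ so that Step 3 holds on all of it. By (4) and Pinsker's inequality,
$$\mathrm{TV}(Q,\bar Q)\le\sqrt{\delta L}=\epsilon/|\mathcal O|.\tag{6}$$

*Step 5: Returning to the game.* Let $\bar\sigma_\kappa$ be a deterministic response to $\bar g_\kappa$. It is a table of bounded size. The response $\sigma_\kappa$ computes the statistics $\Phi_k$ from the messages of $g_\kappa$ and gives them to $\bar\sigma_\kappa$ as broadcasts. It is efficient. Outside $\mathcal K'$, let it take fixed actions.

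Fix a sequence $u^1$ of actions of Team 1 and a value $\phi$ of $\Phi_{1:K}$. For sequences $x,o,y^2$ of states, inputs and observations of Team 2, define
$$\lambda(x,o,y^2\mid u^1,\phi)=\prod_{t=1}^T\rho_t(x_t,o_t,y_t^2\mid x_{t-1},u^1_{t-1},u^2_{t-1}),$$
where $u^2$ is determined by $\bar\sigma_\kappa$. This is a probability distribution over $(x,o,y^2)$.

Condition on the tapes of Team 1. Its actions and statistics are then a causal deterministic function of $o$. A trajectory $(x,o,y^2,u^1,\phi)$ has probability $\lambda$ if this function maps $o$ to $(u^1,\phi)$, and probability zero otherwise. The probability that the tapes give this value at $o$ is $|\mathcal O|\,Q(o,u^1,\phi)$. Hence the law of the trajectory under $(g_\kappa,\sigma_\kappa)$ is
$$|\mathcal O|\,Q(o,u^1,\phi)\,\lambda(x,o,y^2\mid u^1,\phi).$$

Under $(\bar g_\kappa,\bar\sigma_\kappa)$, the same formula holds with $\bar Q$ in place of $Q$. Since $\sum_{x,y^2}\lambda\le1$, the two laws are within $|\mathcal O|\,\mathrm{TV}(Q,\bar Q)$ in total variation. By (6), this is at most $\epsilon$. The trajectory determines $u^2$ in the same way in both cases, so part 2 follows. ∎

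*Proof of Theorem 4.* By Lemma 1, we work in $\mathscr G_m$. Let $g$ be any efficient strategy of Team 1, and apply Theorem 3. The strategy $\bar g_\kappa$ has a deterministic best response $\bar\sigma_\kappa$, and $J(\bar g_\kappa,\bar\sigma_\kappa)\ge S^u$.

Put $C=\sum_t\max|c_t|$. The corresponding efficient response satisfies
$$J(g_\kappa,\sigma_\kappa)\ge S^u-2C\epsilon\quad\text{for all }\kappa\in\mathcal K'.$$
The set $\mathcal K'$ is infinite, and $g$ and $\epsilon$ are arbitrary. Hence $S^u_{\mathcal K}\ge S^u$, and Theorem 1 gives equality. Exchanging the teams and negating the cost gives $S^l_{\mathcal K}=S^l$. ∎

*Proof of Corollary 1.* By Kuhn's theorem [19], strategies with private tapes are equivalent to the behavioral strategies of [1]. After padding, every strategy of Team 1 fits some pair $(r,\ell)$. Lemma 1 therefore gives $S^u=\inf_{r,\ell}V_{r,\ell}$.

If infinitely-often key agreement does not exist, Theorem 4 gives $S^u_{\mathcal K}=S^u$ for every $\mathcal K$. If key agreement exists on some $\mathcal K$, Theorem 2 gives $S^u_{\mathcal K}=S^c<S^u$. ∎

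## Appendix F: Proofs of Lemma 4 and Theorem 5

*Proof of Lemma 4.* A blanket attack always costs at least $10$, so $S^l\ge10$. A merged Team 1 can defend the vulnerable entity without revealing it. The attacker then gets at most $\max\{10,7.5\}$. By Theorem 1, $S^l=S^c=10$.

For $S^u$, Lemma 1 lets us take the attacker to be silent. Each transcript imposes one condition on the state and Player 1's tape, and a separate condition on the defender's tape. So, given the transcript, the defender's action is independent of the state.

Let $p\ge1/2$ be the posterior probability of the more likely state. A blanket attack costs at least $20-10p$ in expectation, and the better targeted attack costs $15p$. The larger of the two is at least $12$.

If Player 1 announces the state correctly with probability $0.8$ and the defender follows the announcement, both attacks cost exactly $12$. Hence $S^u=12$. ∎

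*Proof of Theorem 5.* Statement 1 implies statement 2 by Theorem 2, and statement 2 implies statement 3.

Assume statement 3. By Theorem 1 and Lemma 4, $S^u_{\mathcal K}=10$ in $\mathscr H$. By Lemma 1, Team 1 has an efficient strategy that holds every efficient silent attacker to a cost of at most $10.2$ for all large $\kappa\in\mathcal K$.

View this strategy as a two-party protocol. Bob draws the state $B$ and simulates Player 1. Alice simulates the defender and outputs the defended entity $A$.

The blanket attack shows that $\mathbb P(A\ne B)\le0.02$ for all large $\kappa\in\mathcal K$. Fano's inequality gives $H(B\mid A)<0.15$.

Now let $\Psi$ be any statistic of the transcript. Targeting the entity that is more likely given $\Psi$ is an efficient attack. It is therefore wrong with probability at least $1-10.2/15=0.32$ for all large $\kappa\in\mathcal K$. The binary entropy of $x\in[0,1/2]$ is at least $2x$, so $H(B\mid\Psi)\ge0.64$.

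Lemma 3, with $\gamma=0.4$, gives key agreement on $\mathcal K$. ∎
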